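# Opponent Shaping Provably Learns Tit-for-Tat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning with opponent-learning awareness (LOLA) is best known for an experiment in which two selfish learners discover tit-for-tat in the iterated prisoner's dilemma. We prove that this happens, for the original update rule with exact gradients and separately parameterized memory-one policies. For any constant step size and a discount factor $\gamma$ close to one, the outcome is decided by a sharp threshold on the look-ahead rate. On the standard benchmark, near uniformly random play, the threshold is $8(1-\gamma)$. Below it the players defect forever. Above it they adopt tit-for-tat, and their payoffs approach mutual cooperation at rate $O(1/n)$ for doubly exponentially many steps. This lifetime is tight, and LOLA never converges to tit-for-tat. We also show that reciprocity emerges in the continuous-time limit, where a biphasic schedule reaches cooperation with arbitrarily small steps.

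## 1 Introduction

Agents that follow the gradients of their own rewards can end up in an outcome that is bad for all of them. The standard example is the iterated prisoner's dilemma (IPD). Gradient learners typically learn to defect, although both would do better with tit-for-tat (TFT), which opens by cooperating and then copies the opponent's last move [1]. Foerster et al. [3] proposed LOLA, in which each agent differentiates through a learning step of its opponent, and observed that two LOLA agents discover TFT. This experiment has become a basic test for opponent-shaping methods [5, 7, 11, 15].

To our knowledge, the observation has not been proved. Zhang and Lesser [14] analyzed gradient ascent with policy prediction in one-shot games. Letcher et al. [5] proved local convergence to stable fixed points for a modification of LOLA, but TFT lies at infinity in parameter space and is not such a point. Willi et al. [11] proved results for two polynomial games and studied the IPD experimentally. Meulemans et al. [7] used numerical experiments to explain cooperation through mutual extortion. Rigorous results on the IPD concern other dynamics, including adaptive dynamics [4, 8], gradient learning of reactive strategies in populations [12], and optimistically initialized Q-learning in self-play [2].

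In this paper we ask whether LOLA, started from policies that have no reciprocity, provably learns TFT and cooperates. Our contributions are the following.

- We prove that it does. For additive payoffs, which include those of [3], this holds near every pair of fully mixed history-independent policies. The step size and look-ahead rate may be any positive constants, provided that the players are patient enough.
- We find the exact asymptotic look-ahead rate at which defection gives way to TFT. Naive learners lie on the defecting side. The threshold extends to non-additive games, including Axelrod's.
- We show that TFT is metastable. It lasts for doubly exponentially many steps, and no trajectory converges to it.
- For every discount factor at which cooperating with TFT pays, we find a Lyapunov function for the continuous-time shaping dynamics. It yields a biphasic algorithm that reaches cooperation with small steps and uses second derivatives only in its first phase.

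## 2 Preliminaries

**The game.** In each round both players cooperate ($\mathrm C=1$) or defect ($\mathrm D=0$). Player 1 receives $R,S,T,P$ at the outcomes CC, CD, DC, DD, where $T>R>P>S$, and player 2 is paid symmetrically. Up to a constant, playing $\xi$ against $\xi'$ pays $b\xi'-c\xi+\iota(\xi-\frac12)(\xi'-\frac12)$, where
$$b=\tfrac12(R-S+T-P),\qquad c=\tfrac12(T-R+P-S),\qquad \iota=R+P-S-T .$$
Note that $b>c>0$.

The state $s$ is $0$ in the first round and is the previous outcome afterwards, with player 1's action written first. Player $i$ cooperates in state $s$ with probability $p^i_s=\sigma(\theta^i_s)$, where $\sigma$ is the logistic function. We call $p^i_0$ the *opening* and the other four probabilities the *responses*. We write $p=p^1$, $q=p^2$, $g(x)=x(1-x)$ and $H=1/(1-\gamma)$. As in [3], the value $V^i$ is the expected discounted sum of player $i$'s payoffs, without normalization.

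**Policy gradients.** Let $d_s=\sum_{t\ge0}\gamma^t\Pr(s_t=s)$. Let $A^j_i(s)$ be the change in player $j$'s expected return from state $s$ when player $i$ plays C instead of D in the current round only. The policy gradient theorem [10] states that
$$\partial V^j/\partial p^i_s=d_s\,A^j_i(s).\tag{2.1}$$

**Targets and errors.** We compare the players with a deterministic *target*, which is TFT unless we specify always-defect (AllD). Put $\tau^i_s=1$ if the target has player $i$ cooperate in state $s$, and $\tau^i_s=-1$ otherwise. The sign $\tau_0$ is the same for both players. The *margin* of a coordinate is $z^i_s=\tau^i_s\theta^i_s$, and its *error* is $1-\sigma(z^i_s)\le e^{-z^i_s}$.

The *home state* $*$ is CC for TFT and DD for AllD. The states $0$ and $*$ are *on-path*, and the other three are *off-path*. Let $\varepsilon$ be the largest of the eight response errors, and let $\mu$ be the largest of the four on-path errors. A subscript $n$ refers to the $n$-th iterate.

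## 3 Main Results

### 3.1 Original and Biphasic LOLA Algorithms

With step size $\delta>0$ and look-ahead rate $\eta\ge0$, player 1 updates
$$\theta^1\leftarrow\theta^1+\delta\nabla_1V^1+\delta\eta\left(\nabla_{12}V^2\,\nabla_2V^1+\omega\,\nabla_{12}V^1\,\nabla_2V^2\right),$$
and player 2 simultaneously makes the symmetric update. The choice $\omega=0$ is the rule of [3]. The choice $\omega=1$ keeps both terms of the Taylor expansion, as in [5]. We allow either, and $\eta=0$ gives naive learning. In coordinates,
$$\theta^i_s(n+1)=\theta^i_s(n)+\delta\,g(p^i_s)F^i_s,\qquad F^i_s=\partial_{p^i_s}V^i+\eta\,G^i_s,$$
where the *shaping term* of player 1 is
$$G^1_s=\sum_r g(q_r)^2\left[\partial_{q_r}V^1\,\partial_{p_s}\partial_{q_r}V^2+\omega\,\partial_{q_r}V^2\,\partial_{p_s}\partial_{q_r}V^1\right].\tag{3.1}$$
We regard $F$ and $G$ as functions of $(p,q)\in[0,1]^{10}$.

*Biphasic LOLA* runs this update for $n_\star$ steps and then sets $\eta=0$. It appears only in Theorem 3.6(b). All our other guarantees concern LOLA with constant $\delta$ and $\eta$.

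### 3.2 Assumptions, Results, and Techniques

**Assumption 3.1.** The payoffs are additive, that is, $\iota=0$.

The benchmark $(R,S,T,P)=(-1,-3,0,-2)$ of [3] is additive, with $b=2$ and $c=1$.

A parameter $\theta^\circ\in\mathbb R^{10}$ is *unconditional with levels* $(x,y)$ if all responses of player 1 equal $x$ and all responses of player 2 equal $y$. The openings are arbitrary. Put $\lambda=\eta H$ and $k(x)=x^2+(1-x)^2$, and define
$$\lambda_*(x,y)=\frac{c\,y}{g(y)^2k(y)\left[(b^2+\omega c^2)k(x)-(1+\omega)bc\,(2x-1)y\right]}.$$
We show in Appendix C that the denominator is positive. At uniformly random play, $\lambda_*=32c/(b^2+\omega c^2)$. This equals $8$ for the original rule on the benchmark.

**Theorem 3.2** (Tit-for-tat, proof in Appendix C). *Suppose Assumption 3.1 holds. Fix $\delta>0$, an unconditional $\theta^\circ$ with levels $(x,y)$, and $\lambda_0>\max\{\lambda_*(x,y),\lambda_*(y,x)\}$. There are a neighborhood $\mathcal U$ of $\theta^\circ$ in $\mathbb R^{10}$ and constants $\gamma_0<1$ and $\kappa,L>0$ with the following property. If $\gamma\ge\gamma_0$, $\lambda\ge\lambda_0$ and $\theta(0)\in\mathcal U$, then for all $1\le n\le\exp(e^{\kappa\lambda H})$,*
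$$\varepsilon_n\le e^{-\kappa\lambda H}.\tag{3.2}$$
*If in addition $n\ge e^{L\lambda}$, then*
$$\mu_n\le\frac{L}{Hn}\qquad\text{and}\qquad\left|(1-\gamma)V^i(\theta(n))-R\right|\le\frac Ln\quad(i=1,2).\tag{3.3}$$

The constants are uniform in $\lambda\ge\lambda_0$, so the theorem covers every fixed $\eta>0$ once $\gamma$ is close to one. The waiting time $e^{L\lambda}$ allows for a first step that pushes the opening toward defection. It stays bounded when $\eta$ is proportional to $1-\gamma$.

**Theorem 3.3** (Defection, proof in Appendix C). *Suppose Assumption 3.1 holds. Fix $\delta$ and $\theta^\circ$ as above, and $\lambda_1<\min\{\lambda_*(x,y),\lambda_*(y,x)\}$. There are a neighborhood $\mathcal U$ of $\theta^\circ$ and constants $\gamma_0<1$ and $\kappa>0$ with the following property. If $\gamma\ge\gamma_0$, $0\le\lambda\le\lambda_1$ and $\theta(0)\in\mathcal U$, then all responses are at most $e^{-\kappa H}$ for every $n\ge1$, and $(1-\gamma)V^i(\theta(n))\to P$.*

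When $x=y$, the two theorems meet at a single threshold. Such a threshold also exists without additivity.

**Theorem 3.4** (General payoffs, proof in Appendix C). *Suppose $2P<S+T<2R$, $\omega=0$ and $\theta^\circ=0$. Then Theorems 3.2 and 3.3 hold without Assumption 3.1, with $\lambda_*=32c/(b(R-S))$. If $\iota<0$, the range of $\lambda$ in Theorem 3.2 is replaced by any compact subinterval of $(\lambda_*,\bar\lambda)$, where*
$$\bar\lambda=\frac{16\,(2R-S-T)}{|\iota|\,(S+T-2P)}.$$

For Axelrod's payoffs $(3,0,5,1)$, this interval is $(32/7,\,16/3)$. Next we show that the finite horizon in Theorem 3.2 is unavoidable.

**Theorem 3.5** (Metastability, proof in Appendix D). *Suppose Assumption 3.1 holds and $\gamma>c/b$. For every $\delta>0$ and $\eta\ge0$, no trajectory of LOLA converges to TFT. Moreover, in the setting of Theorem 3.2 there is a constant $L'$ such that, for $\gamma$ close to one, (3.2) or (3.3) fails at some step $e^{L\lambda}\le n\le\exp(e^{L'\lambda H})$.*

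Our last theorem fixes the discount factor, so it covers the usual choice $\gamma=0.96$.

**Theorem 3.6** (Fixed discount factor, proof in Appendix E). *Suppose Assumption 3.1 holds and fix $\gamma>c/b$.*

*(a) For every $\delta>0$ there are a neighborhood $\mathcal U$ of $0$ and $\eta_0,\kappa,L>0$ with the following property. If $\eta\ge\eta_0$ and $\theta(0)\in\mathcal U$, then $\varepsilon_n\le e^{-\kappa\eta}$ for $1\le n\le\exp(e^{\kappa\eta})$. If in addition $n\ge e^{\kappa\eta}$, then $|(1-\gamma)V^i(\theta(n))-R|\le L/n$.*

*(b) There are $\kappa,L>0$ such that every sufficiently small $\bar\varepsilon>0$ admits $t_1,r_1>0$ with the following property. If $\|\theta(0)\|$, $\delta\eta$ and $1/\eta$ are at most $r_1$, then LOLA has $\varepsilon\le\bar\varepsilon$ at step $n_\star=\lceil t_1/(\delta\eta)\rceil$. Biphasic LOLA with this $n_\star$ satisfies*
$$\varepsilon_{n_\star+n}\le\bar\varepsilon,\qquad\left|(1-\gamma)V^i(\theta(n_\star+n))-R\right|\le\frac{L}{\delta n}\qquad\text{for }1\le n\le e^{\kappa/\bar\varepsilon}/\delta .$$

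The proofs have two phases. In the first, the shaping term creates reciprocity. In the second, the responses are nearly frozen, and the ordinary gradient drives both openings to C.

### 3.3 Shaping Phase: Reciprocity via Sign and Lyapunov Analysis

When $\delta$ is fixed and $\gamma$ is close to one, the first phase takes a single step. Let $J^i$ be the long-run average payoff of player $i$, which depends only on the responses. Let $\bar G$ be (3.1) with $J$ in place of $V$, and put $\Xi^i_s=\partial_{p^i_s}J^i+\lambda\bar G^i_s$. Let $x_s$ be $x$ or $1-x$ according to whether player 1 cooperated or defected in $s$, and define $y_s$ in the same way for player 2.

**Lemma 3.7** (Proof in Appendix B). *Fix $\delta$. Uniformly in $\gamma$, in $\lambda\ge0$, and in $\theta(0)$ in a compact set,*
$$\theta^i_0(1)=O(1+\lambda),\qquad\theta^i_s(1)=\delta H\,g(p^i_s)\,\Xi^i_s+O(1+\lambda)\quad(s\neq0),$$
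*where the right side is evaluated at $\theta(0)$. Under Assumption 3.1, at an unconditional pair,*
$$\Xi^1_s=-c\,x_sy_s+\lambda\,g(y)^2k(y)\,x_s\left[(b^2+\omega c^2)k(x)\,\tau^1_s-(1+\omega)bc\,(2x-1)y_s\right].\tag{3.4}$$
*For general payoffs, at $\theta=0$ and with $\omega=0$, we have $\Xi^i_s=-\frac c4+\frac{\lambda b}{128}\left(\tau^i_sb+\frac\iota2\right)$.*

The bracket in (3.4) always has the sign prescribed by TFT. The signs of $\Xi$ also decide what happens from other initial policies.

**Proposition 3.8** (Proof in Appendix C). *Suppose Assumption 3.1 holds, and fix $\delta,\lambda>0$ and any $\theta^\circ$. If the eight numbers $\tau^i_s\Xi^i_s$ are positive at $\theta^\circ$, the conclusion of Theorem 3.2 holds for this $\lambda$. If one of them is negative, then for $\theta(0)$ near $\theta^\circ$ and $\gamma$ near one, $\varepsilon_n>1/2$ for all $1\le n\le e^{\Omega(H)}$.*

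Reciprocity does not depend on taking one large step. As $\delta\eta\to0$ and $\eta\to\infty$, LOLA follows the *shaping ODE*
$$\dot\theta^i_s=g(p^i_s)\,G^i_s.\tag{3.5}$$

**Theorem 3.9** (Proof in Appendix E). *Suppose Assumption 3.1 holds and $\gamma>c/b$. Along the solution of (3.5) from $\theta=0$, both openings stay equal to $1/2$ and $\varepsilon\to0$.*

The proof uses the exchange of C and D. LaPorte et al. [4] observed that this exchange reverses the direction of adaptive dynamics in additive games. The shaping term is quadratic in the values, so here the exchange preserves the flow, and the problem reduces to a plane. For meta-learning, Xu et al. [13] likewise follow a Lyapunov argument for the ODE with a local analysis, and drop second derivatives in one of two phases.

### 3.4 Saturated Phase: Cooperation via a Trapping Argument

We say that the target has *gain* $a>0$ if, whenever $\varepsilon=0$ and whatever the openings are,
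$$\tau_0F^i_0\ge a\qquad\text{and}\qquad\tau_0A^i_i(s)\ge a\quad\text{for all }i,s.$$

Under Assumption 3.1, TFT has gain $(\gamma b-c)/(1-\gamma^2)$ when $\gamma>c/b$, and AllD has gain $c$. Indeed, under TFT an action is echoed forever by the two players in turn, so $A^i_i(s)=-c+\gamma b-\gamma^2c+\cdots$. Under AllD it has no later effect. In both cases $V^j$ is affine in $(p_0,q_0)$ and $g$ vanishes at every response. Hence $G^i_0=0$ and $F^i_0=A^i_i(0)$.

Let $\Lambda=L_0(1+\eta)H^7$, where $L_0$ is the payoff-dependent constant of Lemma A.2. Put $\beta=\gamma a/8$ and $\rho=\beta/\Lambda$.

**Lemma 3.10** (Trapping, proof in Appendix A). *Suppose the target has gain $a$. Suppose that at step $0$ the opening margins are at least $-K$, with $K\ge0$, and the response margins are at least $\log(2M)$, where*
$$M\ge4\left(2\delta\Lambda+Ke^K/\rho+1/\rho^2\right).\tag{3.6}$$
*Put $n_1=\lceil Ke^K/(\delta\beta)\rceil$. Put $N=e^{\rho M/2}/(\delta\beta)$ for TFT and $N=\infty$ for AllD. Then for all $n\le N$,*
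$$\varepsilon_n\le\frac1M,\qquad\text{and}\qquad\mu_n\le\frac1{\delta\beta(n-n_1)}\ \text{ if }n>n_1 .$$

The two targets differ for a simple reason. Off-path states are visited with frequency of order $1/n$. Near AllD, these visits reinforce the target. Near TFT, they reward forgiveness, and since the harmonic series diverges, the punishments slowly wear off. Evolutionary models show a similar passage from TFT to more generous strategies [9].

## 4 Numerical Illustration

From $\theta=0$, equations (2.1) and (E.1) give the first step exactly. For additive payoffs and $s\ne0$,
$$\theta^i_s(1)=-\frac{\delta c\gamma H}{16}+\tau^i_s\,\frac{\delta\eta\gamma(b^2+\omega c^2)}{128}\left(1+\frac{\gamma^2H^2}4\right).$$
On the benchmark with $\gamma=0.96$, $\omega=0$ and $\delta=1$, this equals $-1.5\pm4.35\,\eta$. The probabilities of cooperating after one step are as follows.

| $\eta$ | after the opponent's C | after the opponent's D |
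|---|---|---|
| $0$ | 0.182 | 0.182 |
| $0.03$ | 0.203 | 0.164 |
| $1$ | 0.945 | 0.003 |

Thus a nearly saturating first step already occurs at unit hyperparameters. The response to C crosses $1/2$ at $\eta\approx0.345$, close to the asymptotic threshold $8(1-\gamma)=0.32$. We have not computed $\gamma_0$ or $\eta_0$, and we do not claim that the theorems cover these particular numbers.

## 5 Conclusions

We proved that LOLA learns tit-for-tat in the memory-one IPD, found the look-ahead rate that this requires, and determined how long tit-for-tat lasts. The results assume exact gradients. They do not say what the players do after the punishments wear off. For vanishing steps, our proof of cooperation switches the look-ahead off after the first phase, and the corresponding question for a constant look-ahead remains open.

## A Proof of the Trapping Lemma

**Lemma A.1.** *On $[0,1]^{10}$, every partial derivative of order $m\le3$ of $V^j$ or $A^j_i(s)$ is $O(H^{m+1})$, with a constant that depends only on the payoffs.*

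*Proof.* Give each round its own copy of the ten probabilities. The expected payoff in round $t$ is then bounded and affine in each variable separately, so its derivatives of order $m$ are $O(2^m)$. When the copies are identified, a derivative of order $m$ becomes a sum of at most $(t+1)^m$ such terms. Finally, $\sum_t\gamma^t(t+1)^m\le m!\,H^{m+1}$. The same argument applies to the two returns whose difference is $A^j_i(s)$. ∎

**Lemma A.2.** *There is $L_0$, depending only on the payoffs, such that $\Lambda=L_0(1+\eta)H^7$ satisfies $|F^i_s|\le\Lambda$. If the target has gain $a$, then also:*

1. *$\tau_0F^i_0\ge a-\Lambda\varepsilon$, and $\tau_0A^i_i(s)\ge a-\Lambda\varepsilon$ for all $s$.*
2. *$\tau_0F^i_*\ge\gamma a-\Lambda(\varepsilon+\mu)$.*
3. *For off-path $s$, we have $|F^i_s|\le\Lambda\mu$ and $|F^i_s-d_sA^i_i(s)|\le\Lambda\mu^2$.*
4. *$(1-\gamma)V^i$ is within $L_0H\mu$ of the payoff at the home state.*

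*Proof.* By Lemma A.1, $F$, $A$ and their first derivatives are $O((1+\eta)H^6)$. Item 1 follows by moving the responses to their target values. At the target itself, $G=0$ and $d_*=\gamma H$, so (2.1) gives $\tau_0F^i_*\ge\gamma a$. This proves item 2.

If $\mu=0$, the play never leaves the home state, so $V^j$ does not depend on the off-path probabilities. Hence, for off-path $s$ and $r$, the derivatives $\partial_{p_s}V^j$, $\partial_{q_r}V^j$ and $\partial_{p_s}\partial_{q_r}V^j$ vanish when $\mu=0$. In general the first two are therefore $O(H^3\mu)$ and the third is $O(H^4\mu)$. For on-path $r$ we have $g(q_r)^2\le\mu^2$. Thus every term of (3.1) is $O(H^7\mu^2)$ when $s$ is off-path, which proves item 3. Item 4 follows by moving the on-path probabilities to their target values. ∎

**Proof of Lemma 3.10.** Since $e^zg(\sigma(z))=\sigma(z)^2$ and $e^t\ge1+t$, every margin satisfies
$$e^{z(n+1)}\ge e^{z(n)}+\delta\,\sigma(z(n))^2\,\tau F.\tag{A.1}$$
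Linear growth of $e^z$ corresponds to the familiar $1/n$ rate of softmax policy gradient [6].

We have $a\le\Lambda$, so $\rho\le1/8$. Put $n_2=n_1+\lceil1/(\delta\beta\rho)\rceil$. Condition (3.6) gives $\delta\Lambda n_2\le M/4$ and $1/\rho\le M/32$.

We show by induction that all response margins satisfy $e^z\ge M$ up to step $N$. Let $n\le N$ and suppose that this holds at all steps $m<n$. At those steps $\varepsilon_m\le1/M\le\rho$.

*Openings.* Item 1 of Lemma A.2 gives $\tau_0F^i_0\ge a-\beta\ge4\beta$, so the opening margins increase. Since $g(\sigma(z))\ge e^{-|z|}/4$, a margin in $[-K,0]$ gains at least $\delta\beta e^{-K}$ per step. It is therefore nonnegative from step $n_1$ on. After that, (A.1) shows that $e^z$ gains at least $\delta\beta$ per step. So the opening errors are at most $1/(\delta\beta(m-n_1))$ for $n_1<m\le n$.

*Home state.* For $n_2\le m<n$ we have $\mu_m\le\rho$. Item 2 then gives $\tau_0F^i_*\ge6\beta$, so $e^z$ gains at least $\delta\beta$. Before step $n_2$ it loses at most $\delta\Lambda$ per step. Hence, for all $m\le n$,
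$$e^{z^i_*(m)}\ge2M-\delta\Lambda n_2+\delta\beta(m-n_2)\ge M+\delta\beta m .$$
This proves the induction step at the home state, and the bound on $\mu_m$ for $m\le n$.

*Off-path states.* By (A.1), the updates at steps $0,\dots,n_1$ reduce $e^z$ by at most $\delta\Lambda n_2\le M/4$. For TFT, item 3 bounds the remaining loss by
$$\delta\Lambda\int_0^N\min\Big\{1,\frac1{\delta\beta t}\Big\}dt=\frac{1+\log(\delta\beta N)}\rho=\frac1\rho+\frac M2 .$$
For AllD, every sign equals $\tau_0$, so items 1 and 3 give $\tau^i_sF^i_s\ge-\Lambda\mu^2$. The remaining loss is then at most
$$\delta\Lambda\int_0^\infty\min\Big\{1,\frac1{\delta\beta t}\Big\}^2dt=\frac2\rho .$$
In both cases the total loss is less than $M$, so $e^{z(n)}\ge M$. ∎

## B Proof of Lemma 3.7

*Expansion in $H$.* Let $\mathsf Q$ be the transition matrix on the four outcomes. Its entries are positive, so it has a stationary law $\pi$ that depends smoothly on the responses. Let $\Pi=\mathbf 1\pi^\top$. The matrix $\mathsf Q-\Pi$ has spectral radius less than one, and $\mathsf Q^t=\Pi+(\mathsf Q-\Pi)^t$ for $t\ge1$. Hence
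$$(I-\gamma\mathsf Q)^{-1}=(H-1)\Pi+\big(I-\gamma(\mathsf Q-\Pi)\big)^{-1}.$$
Multiply on the left by the law of the first outcome and on the right by the payoff vector. This gives $V^j=HJ^j+\tilde V^j$, where $\tilde V^j$ is smooth in $(\gamma,p,q)\in[0,1]\times(0,1)^{10}$ and $J^j$ does not depend on the openings.

Substituting into (3.1) gives $G^i_s=H^2\bar G^i_s+O(H)$, with $\bar G^i_0=0$. Since $\eta=\lambda/H$, we obtain $F^i_s=H\,\Xi^i_s+O(1+\lambda)$ for $s\ne0$, and $F^i_0=O(1+\lambda)$.

*Unconditional pairs.* Let $\bar x=\sum_s\pi_sp_s$ and $\bar y=\sum_s\pi_sq_s$ be the stationary cooperation rates. For additive payoffs, $J^1=b\bar y-c\bar x$ and $J^2=b\bar x-c\bar y$, up to constants.

Start from an unconditional pair, and add $t$ to $p_s$ and $t'$ to $q_r$. Then $\bar x=x+t\pi_s$ and $\bar y=y+t'\pi_r$ exactly, where $\pi$ depends on $(t,t')$. At $t=t'=0$ we have $\pi_s=x_sy_s$ and
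$$\partial_{p_s}J^1=-c\pi_s,\qquad\partial_{q_r}J^1=b\pi_r,\qquad\partial_{q_r}J^2=-c\pi_r,$$
$$\partial_{p_s}\partial_{q_r}J^2=b\,\partial_{q_r}\pi_s-c\,\partial_{p_s}\pi_r,\qquad\partial_{p_s}\partial_{q_r}J^1=b\,\partial_{p_s}\pi_r-c\,\partial_{q_r}\pi_s .$$

As long as one player is unconditional, the two actions in a round are independent, so $\pi$ is the product of its marginals. Therefore
$$\partial_{q_r}\pi_s=\pi_r\,x_s\,\tau^1_s,\qquad\partial_{p_s}\pi_r=\pi_s\,y_r\,\tau^2_r .$$
Summing against $\pi_r$ gives
$$\sum_r\pi_r\,\partial_{q_r}\pi_s=k(x)k(y)\,x_s\tau^1_s,\qquad\sum_r\pi_r\,\partial_{p_s}\pi_r=(2x-1)k(y)\,x_sy_s .$$
Inserting these into the definition of $\bar G$ yields (3.4).

*General payoffs.* Each $J^j$ has the additional term $\iota\sum_{s'}\pi_{s'}(p_{s'}-\frac12)(q_{s'}-\frac12)$. Under the same perturbation of $x=y=\frac12$, this term equals $\iota\,tt'\pi_s\mathbf 1\{s=r\}$. It leaves the first derivatives unchanged. For $\omega=0$, it adds $\frac1{16}\cdot\frac b4\cdot\frac\iota4$ to $\bar G^i_s$, which gives the last formula. ∎

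## C Proofs of the Threshold Results

We have $k(x)=\frac12(1+(2x-1)^2)\ge|2x-1|$ and
$$b^2+\omega c^2-(1+\omega)bc=(b-c)(b-\omega c)>0 .$$
So the bracket in (3.4) has the sign $\tau^1_s$ of TFT. If player 2 defected in $s$, then $\Xi^1_s<0$ for every $\lambda\ge0$. If player 2 cooperated, then $\Xi^1_s$ has the sign of $\lambda-\lambda_*(x,y)$. The same holds for player 2, with $x$ and $y$ exchanged. Implied constants in this appendix do not depend on $\gamma$, $\lambda$ or $\theta(0)\in\mathcal U$.

**Proof of Theorem 3.2.** The quantity $\tau^i_s\Xi^i_s/\lambda$ is affine in $1/\lambda$. At $\theta^\circ$ it is positive both for $1/\lambda=0$ and for $1/\lambda=1/\lambda_0$. By continuity, there are a compact neighborhood $\mathcal U$ and $\kappa>0$ such that
$$\delta\,g(p^i_s)\,\tau^i_s\Xi^i_s\ge4\kappa\lambda\qquad\text{on }\mathcal U,\text{ for all }\lambda\ge\lambda_0\text{ and }s\ne0.\tag{C.1}$$
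By Lemma 3.7, for large $H$ the response margins at step 1 lie between $3\kappa\lambda H$ and $O(\lambda H)$. The opening margins are at least $-K$, with $K=O(\lambda)$.

TFT has gain $a=\Theta(H)$. Thus $\beta=\Theta(H)$, while $\Lambda$ and $1/\rho$ are $O(\lambda H^7)$. The right side of (3.6) is at most $e^{O(\lambda)}H^{14}$. Take $M=e^{2\kappa\lambda H}$. For large $H$, uniformly in $\lambda\ge\lambda_0$, the hypotheses of Lemma 3.10 hold at step 1, and
$$\log N=\rho M/2-\log(\delta\beta)\ge e^{\kappa\lambda H}.$$
This proves (3.2).

We have $2(n_1+1)\le e^{O(\lambda)}$. For $n\ge2(n_1+1)$, the lemma gives $\mu_n\le2/(\delta\beta n)=O(1/(Hn))$. Item 4 of Lemma A.2 completes (3.3). ∎

**Proof of Theorem 3.3.** Take AllD as the target. At $\theta^\circ$, every $\Xi^i_s$ is negative for all $\lambda\in[0,\lambda_1]$. So $\delta g(p^i_s)\Xi^i_s\le-4\kappa$ on a compact neighborhood, for some $\kappa>0$. For large $H$, the response margins at step 1 are at least $3\kappa H$, and we may take $K=O(1)$.

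The gain is $\Theta(1)$, so the right side of (3.6) is $O(H^{14})$. Lemma 3.10 applies with $M=e^{2\kappa H}$ and $N=\infty$. It bounds the responses and gives $\mu_n\to0$. Item 4 of Lemma A.2 gives the limit of the values. ∎

**Proof of Theorem 3.4.** The two proofs above use additivity only for the signs of $\Xi$ and $\bar G$ and for the orders of the gains. We check these for general payoffs.

Since $b+\iota/2=R-S$ and $b-\iota/2=T-P$, Lemma 3.7 gives
$$\Xi^i_s=-\frac c4+\frac{\lambda b(R-S)}{128}\ \text{ after the opponent's C},\qquad\Xi^i_s=-\frac c4-\frac{\lambda b(T-P)}{128}\ \text{ after the opponent's D}.$$
These have the required signs.

Under AllD responses, $-A^i_i(s)\ge\min\{T-R,P-S\}$ and $F^i_0=A^i_i(0)+O(\eta)$. Since $\eta\le\lambda_1/H$, the gain is $\Theta(1)$ for large $H$.

Under TFT responses, player 1's returns from the first outcomes CC, CD, DC, DD are
$$HR,\qquad H\frac{S+\gamma T}{1+\gamma},\qquad H\frac{T+\gamma S}{1+\gamma},\qquad HP .$$
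So, up to $o(1)$ as $\gamma\to1$, each $A^j_i(s)/H$ is a convex combination of the positive numbers $\frac12(2R-S-T)$ and $\frac12(S+T-2P)$. Also $\partial_{p_0}\partial_{q_0}V^2=H\iota$, which gives
$$F^1_0=A^1_1(0)+\lambda\,\iota\,g(q_0)^2A^1_2(0).$$
If $\iota\ge0$, the last term is nonnegative for large $H$, and the gain is $\Theta(H)$. If $\iota<0$, then $2R-S-T<S+T-2P$, and for bounded $\lambda$,
$$F^1_0/H\ge\tfrac12\left[(2R-S-T)-\tfrac1{16}\lambda|\iota|(S+T-2P)\right]-o(1).$$
So the gain is $\Theta(H)$, uniformly on compact subintervals of $(\lambda_*,\bar\lambda)$. ∎

**Proof of Proposition 3.8.** In the first case, (C.1) holds near $\theta^\circ$ for the given $\lambda$, and the proof of Theorem 3.2 applies unchanged. In the second case, Lemma 3.7 gives a response margin $z(1)\le-\Omega(H)$. By (A.1) applied to $-z$, the quantity $e^{-z}$ loses at most $\delta\Lambda=O(H^7)$ per step. So $z$ stays negative for $e^{\Omega(H)}$ steps. ∎

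## D Proof of Theorem 3.5

Let $a$ be the gain of TFT, and put
$$\varepsilon^\circ=\frac{\gamma^2a}{128\,\Lambda(1+\delta\Lambda)}.$$
Then $\varepsilon^\circ\le\frac12$, $\Lambda\varepsilon^\circ\le a/2$ and $\delta\Lambda\varepsilon^\circ\le1$. Suppose that $\varepsilon_n,\mu_n\le\varepsilon^\circ$ for $n'\le n<n'+m$. We bound $m$ by tracking the strength of the two punishments,
$$E=e^{-\theta^1_{\rm CD}}+e^{-\theta^2_{\rm DC}}.$$

Consider either of these coordinates, with state $s$, probability $p_s$ and increment $\Delta=\delta g(p_s)F$. By Lemma A.2, $|\Delta|\le1$, so $e^{-\Delta}\le1-\Delta+\Delta^2$. Also $e^{-\theta}g(p_s)=(1-p_s)^2\in[\frac14,1]$. By items 1 and 3 of that lemma, the change in $e^{-\theta}$ is at most
$$-\delta(1-p_s)^2F+\delta^2F^2\le-\tfrac18\delta a\,d_s+\delta\Lambda(1+\delta\Lambda)\mu^2 .$$

The error $\mu$ belongs to some player in state $0$ or CC. That state occurs in round $0$ or $1$ with probability at least $\frac14$. In it, that player defects and the other cooperates with probability at least $\mu/2$. Hence $d_{\rm CD}+d_{\rm DC}\ge\gamma^2\mu/8$. Adding the bounds for the two coordinates gives
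$$E_{n+1}-E_n\le-\delta\mu_n\left[\tfrac1{64}\gamma^2a-2\Lambda(1+\delta\Lambda)\mu_n\right].$$
From now on assume also that $\mu_n\le\varepsilon^\circ/2$ on the interval. Then
$$E_{n+1}\le E_n-\delta\gamma^2a\,\mu_n/128 .$$

Next let $w=1+e^{\theta^1_0}=1/(1-p_0)$, so that $\mu\ge1/w$. The increment $\Delta$ of $\theta^1_0$ satisfies $|\Delta|\le\delta\Lambda g(p_0)\le1$, so $e^\Delta\le1+2|\Delta|$. Hence $w$ grows by at most $2\delta\Lambda$ per step, and
$$\sum_{n=n'}^{n'+m-1}\mu_n\ge\frac1{2\delta\Lambda}\log\left(1+\frac{2\delta\Lambda m}{w_{n'}}\right).$$
Since $E$ stays positive, we conclude that
$$m\le\frac{w_{n'}}{2\delta\Lambda}\exp\left(\frac{256\,\Lambda E_{n'}}{\gamma^2a}\right).\tag{D.1}$$
So no trajectory stays in $\{\varepsilon,\mu\le\varepsilon^\circ/2\}$ forever, and none converges to TFT.

In the setting of Theorem 3.2, we have $1/\varepsilon^\circ=O(\lambda^2H^{14})$. For large $H$, there is therefore a step $n'\le e^{O(\lambda)}H^{14}$ from which on (3.2) and (3.3) imply $\varepsilon,\mu\le\varepsilon^\circ/2$.

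Between steps $1$ and $n'$, the response increments are at most $\delta\Lambda\varepsilon\le1$ in size, so $E$ grows by at most $4\delta\Lambda$ per step. Since $E_1\le e^{O(\lambda H)}$, we get $E_{n'}\le e^{O(\lambda H)}$. Also $\log w_{n'}\le O(1)+\delta\Lambda n'\le e^{O(\lambda H)}$. By (D.1), the bounds (3.2) and (3.3) can persist for at most $\exp(e^{O(\lambda H)})$ steps. ∎

## E Proofs for the Continuous-Time Limit

**Proof of Theorem 3.9.**

*An invariant plane.* Exchanging C and D maps $\theta^i_s$ to $-\theta^i_{\neg s}$, where $\neg s$ reverses both actions and $\neg0=0$. This map is orthogonal on each player's parameters. For additive payoffs, it replaces each $V^j$ by a constant minus $V^j$. The field (3.5) is bilinear in the derivatives of $V^1$ and $V^2$, so it commutes with this map. It also commutes with exchanging the players.

The common fixed set of the two symmetries is therefore invariant. On it, the players use the same policy, given for player 1 by
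$$p_0=\tfrac12,\qquad p_{\rm CC}=1-p_{\rm DD}=\tfrac{1+u}2,\qquad p_{\rm DC}=1-p_{\rm CD}=\tfrac{1+v}2 .$$
The initial point is $u=v=0$, and the TFT responses are $u=v=1$. On this plane $G^1_0=0$, and we write $G_+=G^1_{\rm CC}=-G^1_{\rm DD}$ and $G_-=G^1_{\rm DC}=-G^1_{\rm CD}$. With $g_+=(1-u^2)/4$ and $g_-=(1-v^2)/4$, the flow is
$$\dot u=2g_+^2G_+,\qquad\dot v=2g_-^2G_- .$$

*The field.* Give the players separate parameters $(u_1,v_1)$ and $(u_2,v_2)$. Then $G_+$ and $G_-$ are given by (3.1) with $\partial_{u_1}$ and $\partial_{v_1}$ in place of $\partial_{p_s}$. By (2.1), it suffices to differentiate $A^j_2(r)$ and $d_r$.

The conditional mean of the next centered action pair $(\xi^1-\frac12,\xi^2-\frac12)$ is $\mathsf M$ times the current one, where
$$\mathsf M=\frac12\begin{pmatrix}u_1-v_1&u_1+v_1\\u_2+v_2&u_2-v_2\end{pmatrix}.$$
Hence $A^j_i(s)=\ell^j(I-\gamma\mathsf M)^{-1}\mathbf e_i$ for every $s$, where $\ell^1=(-c,b)$ and $\ell^2=(b,-c)$. On the plane, $(I-\gamma\mathsf M)^{-1}$ is symmetric. Its eigenvalues on $(1,1)$ and $(-1,1)$ are $h_+=1/(1-\gamma u)$ and $h_-=1/(1+\gamma v)$. Therefore
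$$A:=A^1_1=A^2_2=\tfrac12\left[(b-c)h_+-(b+c)h_-\right],\qquad B:=A^1_2=A^2_1=\tfrac12\left[(b-c)h_++(b+c)h_-\right].$$
Differentiating the inverse gives $\partial_{u_1}A^j_2=\frac\gamma2h_+A^j_1$ and $\partial_{v_1}A^j_2=\frac\gamma2h_-A^j_1$.

Next, $d_0=1$, $d_{\rm CC}=d_{\rm DD}=:d_+$ and $d_{\rm CD}=d_{\rm DC}=:d_-$, with $d_++d_-=\gamma H/2$. Consider the probability that the two actions agree minus the probability that they differ. It equals $0$ in the first round, $u_1u_2$ after an agreement, and $-v_1v_2$ after a disagreement. Hence
$$d_+-d_-=\gamma(u_1u_2d_+-v_1v_2d_-).$$
Put $m_+=1-\gamma u^2$ and $m_-=1-\gamma v^2$. On the plane we obtain $m_+d_+=m_-d_-$ and
$$\partial_{u_1}d_+=-\partial_{u_1}d_-=\frac{\gamma u\,d_+}{m_++m_-},\qquad\partial_{v_1}d_-=-\partial_{v_1}d_+=\frac{\gamma v\,d_-}{m_++m_-}.$$

Substituting these derivatives into (3.1) yields
$$G_+=X\left[h_+W+\frac{4\chi\,u\,d_+Z}{m_++m_-}\right],\qquad G_-=X\left[h_-W-\frac{4\chi\,v\,d_-Z}{m_++m_-}\right],\tag{E.1}$$
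where
$$X=\tfrac\gamma2(B^2+\omega A^2),\qquad\chi=\frac{(1+\omega)AB}{B^2+\omega A^2},$$
$$W=\tfrac1{16}+2g_+^2d_+^2+2g_-^2d_-^2,\qquad Z=g_+^2d_+-g_-^2d_- .$$
Since $|A|<B$, we have $|\chi|\le1$. All these functions are continuous on $[0,1]^2$, and $X\ge\gamma(b-c)^2/8$ there.

*A Lyapunov function.* The field (3.5) is bounded, so the logits stay finite. By (E.1), $G_+>0$ when $u=0$ and $G_->0$ when $v=0$. Thus $(u,v)\in(0,1)^2$ for all $t>0$.

Let $\Psi$ be an antiderivative of $8(1-\gamma w^2)/(w(1-w^2)^2)$ on $(0,1)$. Because $m_+d_+=m_-d_-$, the terms containing $\chi$ cancel, and
$$\frac d{dt}\big[\Psi(u)+\Psi(v)\big]=\frac{m_+}uG_++\frac{m_-}vG_-=XW\left(\frac{m_+h_+}u+\frac{m_-h_-}v\right)\ge\frac{\gamma(b-c)^2}{128}.$$
The inequality uses $m_+h_+\ge1$. Since $\Psi$ is increasing and finite on $(0,1)$, it follows that $\max\{u,v\}\to1$.

*The smaller coordinate.* On the edge $v=1$ we have $g_-=0$, so
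$$\frac{G_+}X=\frac{h_+}{16}+2g_+^2d_+^2\left[h_++\frac{2\chi u}{m_++m_-}\right].$$
The bracket is nonnegative, because $|\chi|\le1$ and
$$m_++m_--2u/h_+=(1-u)(2-\gamma-\gamma u)\ge0 .$$

On the edge $u=1$ we have $g_+=0$, so
$$\frac{G_-}X=\frac{h_-}{16}+2g_-^2d_-^2\left[h_-+\frac{2\chi v}{m_++m_-}\right].$$
This bracket is nonnegative if $A\ge0$. If $A<0$, put $\zeta=\frac{(b+c)h_-}{(b-c)h_+}>1$. The condition $\gamma>c/b$ gives $\zeta\le(1+\gamma)h_-$, and so
$$|\chi|\le\frac{2|A|}B=\frac{2(\zeta-1)}{\zeta+1}\le\zeta-1\le\gamma(1-v)h_- .$$
Since $2\gamma v(1-v)\le1-\gamma v^2=m_-$, the bracket is again nonnegative.

Thus $G_+>0$ on the closed edge $v=1$, and $G_->0$ on the closed edge $u=1$. By compactness, each is at least some $\kappa'>0$ on a neighborhood of its edge. From some time on, $w=\min\{u,v\}$ therefore satisfies $\dot w\ge\kappa'(1-w^2)^2/8$ almost everywhere. Hence $w\to1$. ∎

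**Proof of Theorem 3.6.** (a) At $\theta=0$ we have $G^i_0=0$, and (E.1) gives $\tau^i_sG^i_s=XW>0$ for $s\ne0$. Choose $\kappa>0$ and a compact neighborhood $\mathcal U$ on which
$$\delta g(p^i_s)\,\tau^i_sG^i_s\ge4\kappa\quad(s\ne0),\qquad\delta g(p^i_0)\,|G^i_0|\le\kappa/4 .$$
For large $\eta$, the response margins at step 1 are at least $3\kappa\eta$, and we may take $K=\kappa\eta/2$. Here $\beta$ is a constant, while $\Lambda$ and $1/\rho$ are $O(\eta)$. So for large $\eta$, Lemma 3.10 applies with $M=e^{2\kappa\eta}$, and we have $\log N\ge e^{\kappa\eta}$ and $2(n_1+1)\le e^{\kappa\eta}$. The claims follow from that lemma and item 4 of Lemma A.2.

(b) By Theorem 3.9, there is a time $t_1$ at which the solution of (3.5) from $0$ has opening logits $0$ and response margins at least $1+\log(2/\bar\varepsilon)$. LOLA is the Euler scheme with step $\delta\eta$ for a field within $O(1/\eta)$ of (3.5). By Lemma A.1, the field (3.5) is bounded and Lipschitz in $\theta$. The discrete Grönwall inequality then shows that $\theta(n_\star)$ is within
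$$L(t_1)\left(\|\theta(0)\|+\delta\eta+1/\eta\right)$$
of the solution at time $t_1$, for some constant $L(t_1)$. Choose $r_1\le1$ so that this distance is at most $1$. Then $\delta\le r_1^2\le1$ as well.

Apply Lemma 3.10 from step $n_\star$, with look-ahead $0$, $K=1$ and $M=1/\bar\varepsilon$. The quantities $\Lambda$, $\beta$ and $\rho$ now depend only on the payoffs and on $\gamma$. So for small $\bar\varepsilon$, condition (3.6) holds and $N\ge e^{\kappa/\bar\varepsilon}/\delta$ with $\kappa=\rho/4$. For $n\ge2n_1$, the lemma gives $\mu_{n_\star+n}\le2/(\delta\beta n)$. For $n<2n_1$, the product $\delta n$ is bounded, so $\mu_{n_\star+n}\le1=O(1/(\delta n))$. Item 4 of Lemma A.2 completes the proof. ∎
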